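# Finite-Difference Gradient Methods Have Optimal Evaluation Complexity in Every Dimension n ≥ 8

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference methods find an $\epsilon$-approximate stationary point of a function of $n$ variables with $\mathcal O(nT)$ function evaluations. Here $T=L\Delta\epsilon^{-2}$, $L$ is the Lipschitz constant of the gradient, and $\Delta$ bounds the initial optimality gap. A matching lower bound was known only when $n$ is at least of order $T\log T$. This paper proves that $\Omega(nT)$ exact evaluations are necessary, even for randomized methods, whenever $n\ge 8$ and $T$ exceeds an absolute constant. No relation between $n$ and $\epsilon$ is required, and no logarithmic factor is lost. The bound remains valid if each evaluation also returns a directional derivative. With $P\le 2^n$ simultaneous evaluations, the optimal number of rounds is $\Theta(T\max\{1,n/P\})$. For $n\ge 27$ and values corrupted by independent Gaussian noise of variance $\sigma^2$, the optimal number of evaluations is $\Theta(nT+n^2\sigma^2L^3\Delta\epsilon^{-6})$.

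**Keywords:** Nonconvex Optimization; Derivative-Free Methods; Finite Differences; Lower Complexity Bounds

## 1 Introduction

This work concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is possibly nonconvex, has an $L$-Lipschitz gradient, and satisfies $f(0)-\inf f\le\Delta$. A derivative-free optimization (DFO) method has to find, from values of $f$ alone, a point $x$ with

$$\|\nabla f(x)\|\le\epsilon.\tag{2}$$

Throughout, $T=L\Delta\epsilon^{-2}$.

Upper bounds of order $n^2\epsilon^{-2}$ on the number of evaluations were obtained for direct search by Vicente [14] and for model-based trust-region methods by Garmanjani, Júdice and Vicente [4]. Nesterov and Spokoiny [7] reached $\mathcal O(n\epsilon^{-2})$ with random directions. Grapiglia [6] reached the same order deterministically, by quadratic regularization with finite-difference gradients. His methods spend about $n$ evaluations on each gradient and then discard them. It is natural to ask whether a method that reuses its evaluations, or randomizes them, can do better.

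Regarding lower bounds, Xia and Yuan [15] proved that randomized methods need $\Omega(nT)$ exact values when $n\gtrsim T\log T$. Peng, Tang and Jia [10] proved this bound for deterministic methods when $T\le n/\log(en)$, also allowing directional derivatives. They left the randomized case of that stronger oracle open. Like the first-order bound of Carmon *et al.* [3], these results require the dimension to grow with the accuracy. In fixed dimension, Ou, Paudice and Wang [9] showed that $\widetilde\Omega(T)$ gradient evaluations are needed for $n\ge6$. They report that Zhou, Liu and Suzuki [17] independently obtained $\Omega(T)$ for $n\ge7$. Together, these results give

$$\Omega\big(T+n\min\{T,\ n/\log n\}\big)$$

function evaluations. When $T\ge n^2$, this bound does not grow with $n$ at all. Thus a factor $n$ remained undetermined in the usual regime of DFO, namely moderate dimension and small $\epsilon$.

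In this paper, that gap is closed. Let a method make up to $P\le2^n$ queries per round, and let $T$ exceed an absolute constant. The table gives the optimal number of rounds for randomized methods, up to absolute constant factors. For $P=1$ it gives the optimal number of queries.

| A query returns | Dimension | Rounds |
|---|---|---|
| the exact value, with or without a directional derivative | $n\ge8$ | $T\max\{1,\ n/P\}$ |
| the value plus Gaussian noise of variance $\sigma^2$ | $n\ge27$ | $T\max\{1,\ (n+n^2\sigma^2L^2\epsilon^{-4})/P\}$ |
| the gradient plus isotropic Gaussian noise of total variance $\sigma^2$ | $n\ge27$ | $T\max\{1,\ \sigma^2\epsilon^{-2}/P\}$ |

The first row is attained by deterministic forward differences, and its lower bound settles the case left open in [10]. The second row concerns noisy functions, which [6] proposes as a topic for further work. The third row is a by-product of the proof. The lower bounds of Arjevani *et al.* [1] for stochastic gradients, and of Zhou *et al.* [16] for parallel rounds, use dimensions that are polynomial in $1/\epsilon$.

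Hiding a descent path goes back to Vavasis [13] and to Bubeck and Mikulincer [2]. The arrangement of the path in nested rooms with hidden exits is closest to [9]. Two further ingredients are used here.

- The rooms are composed with constants independent of $n$, and each innermost room is as hard to cross as a gradient is to estimate.
- The costs of the rooms are shown to add up, even when noise forces so many queries that some of them land in hidden rooms by chance.

Section 2 fixes the model and collects auxiliary results. Section 3 constructs the hard functions, and Section 4 proves the lower bounds. Section 5 gives the matching upper bounds.

## 2 Auxiliary Results

The functions considered satisfy the following assumptions.

**A1.** $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb R^n$.

**A2.** $f(0)-\inf f\le\Delta$.

Three oracles are studied. Below, $\sigma>0$, and $\xi$ is a standard Gaussian scalar or vector, drawn independently for each query.

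**O1.** A query $(x,d)$ returns $f(x)$ and $\langle\nabla f(x),d\rangle$.

**O2.** A query $x$ returns $f(x)+\sigma\xi$.

**O3.** A query $x$ returns $\nabla f(x)+\sigma n^{-1/2}\xi$.

A *method* knows $n,L,\Delta,\epsilon,\sigma$. In each round it makes at most $P$ queries, which are measurable functions of a random seed and of the answers from earlier rounds. It finally outputs an arbitrary point. Let $\mathcal R_j$ be the least number of rounds within which some method with oracle O$j$ outputs a point satisfying (2) with probability at least $1/2$, for every $f$ satisfying A1 and A2.

The letter $C$ denotes absolute constants whose value may change from line to line. Put $m=n-1$ and write $x=(u,z)\in\mathbb R\times\mathbb R^m$. The coordinate $u$ will be called *time*.

Let $\psi=0$ on $(-\infty,0]$, let $\psi=1$ on $[1,\infty)$, and let

$$\psi(t)=\Big[1+\exp\Big(\frac1t-\frac1{1-t}\Big)\Big]^{-1},\qquad 0<t<1.$$

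This is the standard $C^\infty$ step function, and it satisfies $8\psi(1-\psi)\le\psi'\le2$. For $a\in\mathbb R^m$ and $r>0$, define the *well*

$$w_{a,r}(z)=\psi\big(2-2\|z-a\|/r\big).$$

It equals $1$ for $\|z-a\|\le r/2$ and vanishes for $\|z-a\|\ge r$. Its gradient points towards $a$, and

$$\|\nabla w_{a,r}\|\ge\frac{16}{r}\,w_{a,r}(1-w_{a,r}).\tag{3}$$

The first lemma bounds the curvature of a moving well.

**Lemma 2.1.** *Let $H\ge1$ and $W(u,z)=A(u)\,w_{a(u),r(u)}(z)$, where $A,a,r$ are smooth and*

$$r\ge\sqrt H,\quad |A|\le4H,\quad |A'|\le C\sqrt H,\quad |A''|\le C,$$

$$\|a'\|+|r'|\le1,\quad \|a''\|+|r''|\le C/r.$$

*Then $\|\nabla^2W\|$ is bounded by an absolute constant.*

*Proof.* We have $W=A\,w_{0,1}(\zeta)$ with $\zeta=(z-a)/r$. The gradient and Hessian of the radial function $w_{0,1}$ are bounded independently of $m$, and they vanish for $\|\zeta\|\ge1$. For $\|\zeta\|\le1$, the first and second derivatives of $\zeta$ with respect to $(u,z)$ have operator norms at most $C/r$ and $C/r^2$. Hence

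$$\|\nabla^2W\|\le|A''|+C|A'|/r+C|A|/r^2\le C.\qquad\square$$

The next lemma excludes stationary points of $u-D(u,z)$ when $D$ consists of two concentric wells.

**Lemma 2.2.** *Let $D=A(u)\,w_{a(u),r(u)}+b\,w_{a(u),\tilde r(u)}$, where $b\ge0$ is constant, $A'=2$, $A\ge r$, $\|a'\|+|r'|\le1$ and $\|a'\|+|\tilde r'|\le1$. Then*

$$|1-\partial_uD|+\|\nabla_zD\|\ge\tfrac12.\tag{4}$$

*Proof.* Call the wells $w_1$ and $w_2$. Their gradients point in the same direction, so $\|\nabla_zD\|=A\|\nabla_z w_1\|+b\|\nabla_z w_2\|$. The speed bounds give $|\partial_uw_j|\le\|\nabla_zw_j\|$. Therefore $|\partial_uD-2w_1|\le\|\nabla_zD\|$, and the left side of (4) is at least $|1-2w_1|$. If $|1-2w_1|<1/2$, then (3) gives $\|\nabla_zD\|\ge3A/r\ge3$. $\square$

## 3 Construction of the Hard Functions

For $H\ge1$, put

$$S_H=H^{25/32},\qquad r_H=H^{5/8}.$$

Fix a large absolute constant $H_0$ and consider $H\ge H_0^{4/5}$. Finitely many inequalities of the form $CH^\alpha\le H^\beta$ with $\alpha<\beta$ will be used, and $H_0$ is taken large enough for all of them. The constants denoted by $C$ do not depend on $H_0$.

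A *tunnel of length $H$* is a pair $(D,e)$, formed by a function $D\in C^\infty([0,H]\times\mathbb R^m)$ and an *exit* $e\in\mathbb R^m$, with the following properties. Here $\ell(u)=H+2u$, and $L_0$ is an absolute constant.

**P1.** At $u=0$, the function $D$ and all its derivatives agree with those of $\ell(u)w_{0,r_H}$. At $u=H$, they agree with those of $\ell(u)w_{e,r_H}$.

**P2.** $\|e\|\le S_H/4$, $\ 0\le D\le\ell(u)$, and $D=0$ for $\|z\|\ge S_H/2$.

**P3.** $\|\nabla^2D\|\le L_0$.

**P4.** Inequality (4) holds everywhere.

The function $u-D$ increases with $u$ outside the tunnel and decreases along its floor.

A quantity is said to *go from $\alpha$ to $\beta$* on an interval $[u_0,u_0+\tau]$ if it equals $(1-\lambda)\alpha+\lambda\beta$ there, with $\lambda=\psi((u-u_0)/\tau)$. Random tunnels are built by the following recursion.

---

**Construction 1.** Random tunnel of length $H$

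**Step 0 (elementary tunnel).** If $H<H_0$, draw a unit vector $v\in\mathbb R^m$. It is uniform on the sphere for O1, and uniform on $\{\pm m^{-1/2}\}^m$ for O2 and O3. Return

$$e=\tfrac14S_Hv,\qquad D=\ell(u)\,w_{\psi(u/H)e,\ r_H}.$$

**Step 1.** Otherwise, set

$$h=H^{4/5},\qquad\tau=2S_H,\qquad R=\Big\lfloor\frac{H-3\tau}{h+3\tau}\Big\rfloor .$$

Note that $r_h=\sqrt H$ and $S_h=r_H$. Independently draw tunnels $(D_i,e_i)$ of length $h$ for $i=1,\dots,R$, and points $a_1,\dots,a_{R+1}$ uniform in the ball $\|a\|\le S_H/4$. Set $a_0=e_0=0$ and $e=a_{R+1}$.

**Step 2.** Define $D$ on the following consecutive phases, starting from $u=0$. Each has length $\tau$, except that Inner$(i)$ has length $h$.

**Step 2.1.** *Narrow:* $D=\ell(u)w_{0,r(u)}$, where $r$ goes from $r_H$ to $r_h$.

**Step 2.2.** For $i=1,\dots,R$, let $u_i$ be the starting time of Inner$(i)$, put $b_i=\ell(u_i)-h$, and use four phases.

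- *Move$(i)$:* $D=\ell(u)w_{a(u),r_h}$, where $a$ goes from $a_{i-1}+e_{i-1}$ to $a_i$.
- *Open$(i)$:* $D=(\ell(u)-b_i)w_{a_i,r_h}+b_iw_{a_i,r(u)}$, where $r$ goes from $r_h$ to $S_h$.
- *Inner$(i)$:* $D=D_i(u-u_i,z-a_i)+b_iw_{a_i,S_h}$.
- *Close$(i)$:* $D=(\ell(u)-b(u))w_{a_i+e_i,r_h}+b(u)w_{a_i,S_h}$, where $b$ goes from $b_i$ to $0$.

**Step 2.3.** Use Move$(R+1)$, defined as above. Then use *Widen:* $D=\ell(u)w_{e,r(u)}$, where $r$ goes from $r_h$ to $r_H$. For the remaining times up to $H$, set $D=\ell(u)w_{e,r_H}$.

---

Let $M_H$ be the number of elementary tunnels used. Thus $M_H=1$ for $H<H_0$, and $M_H=RM_h$ otherwise.

**Lemma 3.1.** *Every outcome of Construction 1 is a tunnel of length $H$. Moreover, $H/(2H_0)\le M_H\le H$.*

*Proof.* For an elementary tunnel, P1 and P2 are immediate, while P3 and P4 follow from Lemmas 2.1 and 2.2. Let $H\ge H_0$, and assume that the $(D_i,e_i)$ are tunnels.

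All derivatives of $\psi$ vanish at $0$ and $1$, and $\ell(u)-b_i=h+2(u-u_i)$. With P1 for $D_i$, this shows that consecutive phases join to infinite order and that P1 holds for $D$. Since $b_i\ge0$ and

$$\ell(u)-b_i\ge h-2\tau\ge r_h\quad\text{on Open}(i),$$

all coefficients are nonnegative and $0\le D\le\ell$. The support lies in $\|z\|\le S_H/4+S_h\le S_H/2$. This proves P2.

In each phase at most one center or radius changes, and it changes by at most $S_H$. Its speed is therefore at most $2S_H/\tau=1$, and its acceleration is at most $C/S_H$. All radii lie in $[\sqrt H,S_H]$. On Close$(i)$ we have

$$0\le-b'\le6H/\tau=3H^{7/32},\qquad |b''|\le CH/\tau^2\le C.$$

Hence Lemma 2.1 applies to each well displayed in Step 2. This gives P3 outside the Inner phases. Lemma 2.2 gives P4 outside the Inner and Close phases.

On Inner$(i)$, the term $b_iw_{a_i,S_h}$ is constant for $\|z-a_i\|\le S_h/2$, so P3 and P4 are inherited there from $D_i$. For $\|z-a_i\|\ge S_h/2$, the term $D_i$ vanishes. There $\partial_uD=0$, and the Hessian is that of a single well. In particular, the curvature bounds of different levels are never added, so one constant $L_0$ serves for all lengths.

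It remains to check P4 on Close$(i)$. Write $w_1=w_{a_i+e_i,r_h}$, $w_2=w_{a_i,S_h}$ and $\beta=-b'$. As $\|e_i\|+r_h\le S_h/2$, we have $w_2=1$ on the support of $w_1$. In particular $w_2\ge w_1$, and

$$1-\partial_uD=1-2w_1+\beta(w_2-w_1).$$

If $w_1\le1/4$, this is at least $1/2$. If $w_1>1/4$, it equals $-1+(2+\beta)(1-w_1)$. In that case either it is at most $-1/2$, or $1-w_1\ge1/(4+2\beta)$. In the latter situation, (3) and $\ell-b\ge h$ yield

$$\|\nabla_zD\|\ge\frac{2h}{(2+\beta)r_h}\ge\frac{2H^{3/10}}{2+3H^{7/32}}\ge1.$$

Finally, $1-CH^{-3/160}\le Rh/H\le1$. The non-elementary lengths met in the recursion, listed in increasing order, are at least $H_0^{(5/4)^j}$ for $j=0,1,\dots$. For large $H_0$, the product of the factors $Rh/H$ therefore lies in $[1/2,1]$. Since elementary lengths lie in $[1,H_0)$, the bounds on $M_H$ follow. $\square$

We now extend $D$ to $\mathbb R^n$. Let $\bar\ell$ be a fixed smooth function that equals $\ell$ on $[-8S_H,H]$, is constant for $u\le-8S_H-1$ and for $u\ge H+1$, and satisfies $0\le\bar\ell'\le2$ and $|\bar\ell''|\le4$. Then $4S_H\le H/2\le\bar\ell\le4H$. Put

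$$D=\bar\ell(u)w_{0,r(u)}\quad(u\le0),\qquad D=\bar\ell(u)w_{e,r_H}\quad(u\ge H),$$

where $r=4S_H$ for $u\le-8S_H$, and $r$ goes from $4S_H$ to $r_H$ on $[-8S_H,0]$.

Let $\theta(u)=u$ for $u\ge0$ and $\theta(u)=\bar\ell(u)-H-u$ for $u\le0$. Note that $\theta(u)=u$ also on $[-8S_H,0]$. The hard function is

$$F(u,z)=\theta(u)-D(u,z)+\Omega(z),\qquad \Omega(z)=\int_0^{\|z\|}\psi(t-S_H)\,dt.\tag{5}$$

The next lemma shows that all approximate stationary points of $F$ are close to the exit.

**Lemma 3.2.** *The function $F$ is $C^\infty$, satisfies $\|\nabla^2F\|\le L_1$ for an absolute constant $L_1$, and has $F(0)-\inf F\le4H$. If $\|\nabla F(u,z)\|\le1/3$, then $\|z-e\|<r_H$.*

*Proof.* Smoothness and the Hessian bound follow from P1, P3 and Lemma 2.1. We have $F(0)=-H$, $\theta\ge-H/2$, $D\le4H$ and $\Omega\ge0$, which gives the bound on the gap.

For the last claim, it suffices to show that $|\partial_uF|+\|\nabla_zF\|\ge1/2$ unless $\|z-e\|<r_H$. For $u\le0$, both $-\nabla_zD$ and $\nabla\Omega$ point away from the origin. There are four cases.

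- Let $u\le-8S_H$. If $\|z\|\le2S_H$, then $\partial_uF=-1$. Otherwise $\|\nabla_zF\|\ge\|\nabla\Omega\|=1$.
- Let $-8S_H\le u\le0$. Use Lemma 2.2 and $\|\nabla_zF\|\ge\|\nabla_zD\|$.
- Let $0\le u\le H$. If $\|z\|\le S_H$, then $\nabla\Omega=0$ and P4 applies. Otherwise $\partial_uF=1$.
- Let $u\ge H$ and $\|z-e\|\ge r_H$. Then $\partial_uF=1$. $\square$

## 4 Lower Complexity Bounds

Fix one of the three oracles and $1\le P\le2^n$. Assume $n\ge8$ for O1, and $n\ge27$ for O2 and O3. Since $\theta$ and $\Omega$ are known, querying $F$ is equivalent to querying $D$.

Let $\nu$ be the standard deviation of each noise component in an answer about $D$, with $\nu=0$ for O1. Define

$$q=\begin{cases}n&\text{for O1},\\ n^2\nu^2&\text{for O2},\\ n\nu^2&\text{for O3},\end{cases}\qquad \pi_H=\min\{1,H^3/\nu^2\},\qquad Q_H=M_H\Big\lceil\frac{c_0q}{P}\Big\rceil.$$

Here $\pi_H=1$ if $\nu=0$, and the constant $c_0\in(0,1]$ will be chosen after $H_0$.

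**The game of length $H$.** A tunnel $(D,e)$ is drawn by Construction 1 and extended to $\mathbb R^n$. In each round, a player submits at most $P$ queries about $D$ and at most $P$ *guesses* $y\in\mathbb R^m$. A guess is *correct* if $\|y-e\|\le2r_H$. Each correct guess independently rings an alarm with probability $\pi_H$. If no alarm rings, the queries are answered and the game continues. Let $\kappa\ge1$ be the index of the first round in which an alarm rings, and put

$$\delta_H=\sup_{\text{players}}\Big(1-\frac{\mathbb E\min\{\kappa,Q_H\}}{Q_H}\Big).$$

The player receives no information about alarms while the game lasts. We may therefore let the interaction continue after round $\kappa$, and treat $\kappa$ as a statistic of it. The probability $\pi_H$ reflects the fact that, under heavy noise, a single visit to the exit reveals very little.

The next lemma bounds the cost of one elementary tunnel. Its two arguments are standard in estimation; compare [10] and [11].

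**Lemma 4.1.** *There is $c_0>0$, depending only on $H_0$, such that $\delta_H\le1/20$ for $H_0^{4/5}\le H<H_0$.*

*Proof.* The first $Q_H-1$ rounds contain fewer than $c_0q$ queries and fewer than $c_0q$ guesses. It suffices to show that the event $E$, that an alarm rings in these rounds, has probability at most $1/20$.

Since $2r_H\le\|e\|/10$, a correct guess $y$ satisfies

$$\langle y/\|y\|,v\rangle\ge\sqrt{0.99}.\tag{6}$$

For $u\le0$, the function $D$ does not depend on $v$. For $u\ge0$, it is a known smooth function of $u$, $\|z\|^2$ and $\langle v,z\rangle$, and it vanishes for $\|z\|\ge S_H$.

*Oracle O1.* The answer to a query with direction $d=(d_0,d')$ is determined by $\langle v,z\rangle$ and $\langle v,d'\rangle$. Reveal these two numbers, and also $\langle v,y\rangle$ for each guess. This amounts to $k\le3c_0n$ adaptive linear measurements of $v$.

After orthonormalization, rotational invariance shows inductively that the measurements have the same law as the first coordinates of $v$. So the squared projection of $v$ onto their span has mean at most $3c_0n/m$. On $E$, this squared projection is at least $0.99$ by (6). Markov's inequality gives $\Pr(E)\le4c_0$.

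*Oracles O2 and O3.* In this part, $K$ denotes constants that depend only on $H_0$. Let $v^j$ be $v$ with its $j$th sign reversed. Replacing $v$ by $v^j$ changes $D(u,z)$ by at most $K|z_j|/\sqrt m$, and not at all if $\|z\|\ge S_H$. It changes $\nabla D(u,z)$ by at most $K/\sqrt m$ in norm. Thus, for any query, the squared changes of the mean answer, summed over $j$, are at most $K/m$ for O2 and at most $K$ for O3.

Let $Y$ consist of the seed and the answers in these rounds, and let $\mathbb P_v$ be its law given $v$. The signs of $v$ are independent, so the mutual information satisfies

$$I(v;Y)\le\sum_jI(v_j;Y\mid v_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le Kc_0n.$$

The last step uses the chain rule for Gaussian answers and the definition of $q$.

Let $\Pr_0$ be the law under which $v$ and $Y$ have the same marginals but are independent. By (6) and Hoeffding's inequality, each guess is correct with $\Pr_0$-probability at most $\exp(-n/3)$. Since $q\pi_H\le n^2H_0^3$,

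$$\Pr\nolimits_0(E)\le c_0n^2H_0^3\exp(-n/3)\le Kc_0\exp(-n/4).$$

For small $c_0$, the data-processing inequality now gives

$$\Pr(E)\le\frac{I(v;Y)+\log2}{\log(1/\Pr_0(E))}\le\frac{Kc_0n+\log2}{n/4+\log(1/(Kc_0))}\le\frac1{20}.\qquad\square$$

The following lemma shows that the costs of the inner tunnels add up.

**Lemma 4.2.** *For $H\ge H_0$ and $h=H^{4/5}$,*

$$\delta_H\le\delta_h+CH^{-1/16},$$

*where $C$ does not depend on $H_0$ or $c_0$.*

*Proof.* Fix a player. We divide its rounds into stages, analyze an ideal experiment in which later parts of the tunnel are concealed, and compare that experiment with the real one.

*Stages.* Let $u_i^+$ be the midpoint of Move$(i+1)$. Let $J_i$ be the time interval from the start of Close$(i)$ to $u_i^+$. On $J_i$, the narrow well has radius $r_h$ and center

$$(1-\lambda)(a_i+e_i)+\lambda a_{i+1},$$

where $\lambda=\lambda(u)\in[0,1/2]$, with $\lambda=0$ on Close$(i)$.

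There are $R$ consecutive stages. During stage $i$, each query at a point $(u,z)$ with $u\in J_i$ generates the *derived guess*

$$y=\frac{z-\lambda a_{i+1}}{1-\lambda}-a_i.$$

If $\|y-e_i\|\le2r_h$, it rings an *inner alarm* with probability $\pi_h$, independently of everything else. The stage ends with the first round in which an inner alarm rings, or with its $Q_h$th round if that comes earlier. Let $\kappa_i\le Q_h$ be its number of rounds. Put

$$\kappa^*=\sum_{i=1}^R\kappa_i\le Q_H,\qquad X=\min\{\kappa,\kappa^*\}.$$

The experiment stops at the end of stage $R$.

In the *real experiment*, all queries are answered truthfully. In the *ideal experiment*, queries in stage $i$ are answered by the following rules, with the usual noise.

1. In a round other than the last of the stage, the true $D$ is used up to the end of Inner$(i)$. On Close$(i)$, only the term $b(u)w_{a_i,S_h}$ is used. At later times the zero function is used.
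2. In the last round of the stage, the true $D$ is used for $u\le u_i^+$, and the zero function for $u>u_i^+$.

*Duration of the ideal experiment.* At the start of stage $i$, the history of queries and answers is independent of $(D_i,e_i)$ and of $a_{i+1},\dots,a_{R+1}$.

Condition on this history and on the points $a_j$. An answer under rule 1 can then be produced with at most one query about $D_i$. The derived guesses are guesses for $e_i$, and there are at most $P$ of them per round. Stage $i$ is therefore a play of the game of length $h$, truncated after $Q_h$ rounds. Since $Q_H=RQ_h$,

$$\mathbb E_{\rm ideal}\,\kappa^*\ge(1-\delta_h)Q_H.\tag{7}$$

*Near and far hits.* A query in stage $i$ is a *near hit* if $u\in J_i$ and $z$ lies in the support of the narrow well. Its derived guess then satisfies $\|y-e_i\|\le r_h/(1-\lambda)\le2r_h$.

For $u>u_i^+$, the support of $D(u,\cdot)$ lies within distance $r_H=S_h$ of a point $\bar a(u)$, defined as follows:

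- on Move$(j)$, $\bar a=(1-\lambda)a_{j-1}+\lambda a_j$;
- on Open$(j)$, Inner$(j)$ and Close$(j)$, $\bar a=a_j$;
- after Move$(R+1)$, $\bar a=a_{R+1}$.

A query in stage $i$ is a *far hit* if $u>u_i^+$ and $\|z-\bar a(u)\|\le r_H$. An ideal answer can differ from the true one only at a far hit, or at a near hit in a round that is not the last of its stage.

In every case above, some $a_j$ with $j>i$ has weight at least $1/2$ in $\bar a(u)$. For a fixed query to be a far hit, this $a_j$ must lie in a ball of radius $2r_H$ determined by the query and the other points. The probability of this is at most

$$p=\Big(\frac{2r_H}{S_H/4}\Big)^m=\big(8H^{-5/32}\big)^m.$$

A fixed guess for $e=a_{R+1}$ is also correct with probability at most $p$.

To apply these estimates, run stage $i$ for all $Q_h$ rounds under rule 1, ignoring inner alarms. The queries and guesses of this run are independent of $(a_j)_{j>i}$. Those of the ideal stage, including its last round, form an initial segment of them. Let $N=PQ_H$. Summing over the stages, we find that in the ideal experiment

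$$\mathbb E[\text{number of far hits}]\le Np,\qquad \Pr(\kappa\le\kappa^*)\le Np\,\pi_H.\tag{8}$$

We have $P\le2^n$, $q\le2^n(1+\nu^2)$ and $M_H\le H$. Therefore

$$Np\le4(1+\nu^2)H\big(16H^{-5/32}\big)^m,$$

and we may assume $16H^{-5/32}\le1$. For O1, $\nu=0$ and $m\ge7$, so $Np\le CH^{-3/32}$. For O2 and O3, $m\ge26$, so

$$Np\le C(1+\nu^2)H^{-49/16}.\tag{9}$$

Since $(1+\nu^2)\pi_H\le2H^3$, in all cases

$$Np\,\pi_H\le CH^{-1/16}.\tag{10}$$

By (7), (8) and (10),

$$\mathbb E_{\rm ideal}\,X\ge\big(1-\delta_h-CH^{-1/16}\big)Q_H.\tag{11}$$

*Comparison of the experiments.* Let $V$ be the total variation distance between the laws of their complete records, including the tunnel, the seed and all alarms. We show that $V\le CH^{-1/16}$.

Suppose first that $\pi_h=1$, so that also $\pi_H=1$. Every near hit then ends its stage and is answered truthfully by rule 2. Run both experiments with the same randomness. They coincide until the first far hit, so $V\le Np\le CH^{-1/16}$ by (8) and (10).

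Suppose now that $\pi_h<1$, so that $\nu^2>h^3\ge1$. The experiments differ only in the means of their Gaussian answers. The part of $D$ omitted from an ideal answer is either $D$ itself or the narrow well on Close$(i)$. It is bounded by $4H$, has a bounded Hessian, and vanishes for $\|z\|\ge S_H$. Hence its value and its gradient are both at most $CH$.

Each near hit outside the last round of a stage is an unsuccessful Bernoulli$(\pi_h)$ trial that precedes the first success of that stage. The expected number of such hits is thus at most $R/\pi_h$. The chain rule, (8), (9) and $R\le H^{1/5}$ give

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{CH^2}{\nu^2}\Big(Np+\frac R{\pi_h}\Big)\le CH^{-17/16}+\frac{CH^2R}{h^3}\le CH^{-1/5}.$$

By Pinsker's inequality, $V\le CH^{-1/10}$.

In both cases, since $0\le X\le Q_H$,

$$\mathbb E_{\rm real}\min\{\kappa,Q_H\}\ge\mathbb E_{\rm real}\,X\ge\mathbb E_{\rm ideal}\,X-VQ_H.$$

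Together with (11), this proves the lemma. $\square$

We can now state the main result.

**Theorem 4.3.** *There are absolute constants $c,T_0>0$ such that the following holds whenever $T\ge T_0$ and $1\le P\le2^n$. If $n\ge8$, then*

$$\mathcal R_1\ge cT\max\Big\{1,\frac nP\Big\}.\tag{12}$$

*If $n\ge27$, then for every $\sigma>0$,*

$$\mathcal R_2\ge cT\max\Big\{1,\frac{n+n^2\sigma^2L^2\epsilon^{-4}}P\Big\},\qquad \mathcal R_3\ge cT\max\Big\{1,\frac{\sigma^2\epsilon^{-2}}P\Big\}.\tag{13}$$

*These bounds hold already for $C^\infty$ functions. The bound (12) remains true if a method is counted as successful whenever any of its query points satisfies (2).*

*Proof.* Choose $H_0$ so large that, with the constant of Lemma 4.2,

$$C\sum_{j\ge0}H_0^{-(5/4)^j/16}\le\frac1{20}.$$

Then choose $c_0$ by Lemma 4.1. The two lemmas give $\delta_H\le1/10$ for all $H\ge H_0^{4/5}$. By Markov's inequality applied to $Q_H-\min\{\kappa,Q_H\}$, every player satisfies

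$$\Pr(\kappa\le Q_H/2)\le1/5.\tag{14}$$

Let $H=T/(36L_1)$, take $F$ from (5), and set

$$f(x)=\frac{9L_1\epsilon^2}L\,F\Big(\frac{Lx}{3L_1\epsilon}\Big).$$

By Lemma 3.2, every outcome satisfies A1 and A2. Moreover, after rescaling, the $z$-component of any point satisfying (2) is a correct guess. The noise level for $F$ is $\nu=\sigma L/(9L_1\epsilon^2)$ for O2, and $\nu=\sigma/(3\epsilon\sqrt n)$ for O3. Take $T_0$ so large that $H\ge H_0$ and $M_H\ge16/c_0$.

Suppose that a method succeeds with probability at least $1/2$ within $Q_H/4$ rounds. Consider the following player. It runs the method, submitting the $z$-component of each query as a guess. For $\lfloor Q_H/4\rfloor$ further rounds, it then submits $P$ copies of the $z$-component of the output. Since $q\ge\nu^2$, the number of these copies is at least

$$\frac{PQ_H}8\ge\frac{M_H\max\{1,c_0q\}}8\ge2\max\{1,\nu^2\}\ge\frac2{\pi_H}.$$

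Thus an alarm rings by round $Q_H/2$ with probability at least $\frac12(1-\exp(-2))>1/5$, contradicting (14). For O1 we have $\pi_H=1$, so the same contradiction arises when success means that a query point satisfies (2).

The number of rounds must therefore exceed

$$\frac{Q_H}4\ge\frac{c_0H}{8H_0}\max\Big\{1,\frac qP\Big\}.$$

Substituting $H$, $q$ and $\nu$ gives (12) and (13), except for the term $n$ in the bound on $\mathcal R_2$. That term follows from $\mathcal R_2\ge\mathcal R_1$, because O2 can be simulated from O1. $\square$

## 5 Optimality of Finite-Difference Methods

The matching upper bounds use known methods [5, 6, 12]. Short proofs are included to show the dependence on every parameter.

**Corollary 5.1.** *Under the assumptions of Theorem 4.3, each bound in (12) and (13) is attained up to an absolute constant factor. The bound (12) is attained by a deterministic method that uses function values only.*

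*Proof.* Consider the iteration $x^+=x-g/L$. By A1,

$$f(x^+)\le f(x)-\frac1{2L}\big(\|\nabla f(x)\|^2-\|g-\nabla f(x)\|^2\big).\tag{15}$$

For exact values, let $g$ be the forward-difference gradient with increment $\epsilon/(2L\sqrt n)$. Then $\|g-\nabla f(x)\|\le\epsilon/4$ by [6, Lemma 2.3]. If $\|g\|\le3\epsilon/4$, stop, since (2) holds. Otherwise $\|\nabla f(x)\|\ge\epsilon/2$, and (15) gives a decrease of at least $3\epsilon^2/(32L)$. There are at most $11T+1$ iterations, each taking $\lceil(n+1)/P\rceil$ rounds.

For O2, let $\mu=\epsilon/(8L)$, let $v$ be uniform on the unit sphere of $\mathbb R^n$, and let $\tilde f$ denote a noisy value. Define

$$\hat g=\frac n{2\mu}\big(\tilde f(x+\mu v)-\tilde f(x-\mu v)\big)v.$$

The mean of $\hat g$ is the average of $\nabla f$ over the ball of radius $\mu$ around $x$, so its bias is at most $\epsilon/8$. The function $v\mapsto f(x+\mu v)-f(x-\mu v)$ is odd and has Lipschitz constant at most $2\mu(\|\nabla f(x)\|+\epsilon/8)$. The Poincaré inequality on the sphere gives

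$$\mathbb E\|\hat g\|^2\le2n\big(\|\nabla f(x)\|+\epsilon/8\big)^2+\frac{n^2\sigma^2}{2\mu^2}.$$

Hence the average $g$ of $\mathcal O(n+n^2\sigma^2L^2\epsilon^{-4})$ independent copies of $\hat g$ satisfies

$$\mathbb E\|g-\nabla f(x)\|^2\le\tfrac12\|\nabla f(x)\|^2+\tfrac1{32}\epsilon^2.$$

For O3, the same inequality holds for the average of $\lceil32\sigma^2\epsilon^{-2}\rceil$ answers.

In both cases, sum (15) over $\lceil16T\rceil$ iterations. An iterate chosen uniformly at random satisfies $\mathbb E\|\nabla f\|^2\le\epsilon^2/4+\epsilon^2/16$, so it satisfies (2) with probability greater than $1/2$. The queries of one iteration can be distributed over rounds of size $P$. $\square$

**Remark 5.2.** Take $B_k=0$, $\theta=0$, $\sigma_1=L$, $x_1=0$ and $\|x_1-x_0\|\le\epsilon/L$ in Algorithm 1 of [6], in the notation of that paper. Its evaluation bound is then $\mathcal O(nT)$. By the last assertion of Theorem 4.3, no method improves on this by more than a constant factor when $n\ge8$ and $T\ge T_0$.

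**Remark 5.3.** Some restriction on $n$ is necessary. For $n\le5$, the randomized algorithms of [9] use $o(T)$ value-and-gradient queries, so (12) fails.

An exponential restriction on $P$ is necessary as well. Normalize $L=\epsilon=1$ and let $K\ge1$. With O1 and $P\ge n(9K)^n$, one round gives values and gradients on a $1/4$-net of the ball of radius $K$ around $x$. If no net point satisfies (2), then $\|\nabla f\|\ge3/4$ on the ball, so the ball contains a point $x'$ with $f(x')\le f(x)-3K/4$. By A1, the net point $y$ nearest to $x'$ satisfies

$$f(y)-\tfrac12\|\nabla f(y)\|^2\le f(x')+\tfrac1{16}.$$

A gradient step from the net point minimizing the left side therefore lowers $f$ by at least $K/2$. Thus $2T/K+1$ rounds suffice.

## 6 Conclusion

For $n\ge8$ and $L\Delta\epsilon^{-2}$ above an absolute constant, finding an $\epsilon$-approximate stationary point takes $\Theta(nL\Delta\epsilon^{-2})$ exact function evaluations. In the worst case, neither randomization nor the reuse of past evaluations improves on forward differences by more than a constant factor. Forward differences also use an optimal number of rounds, up to a constant, with any $P\le2^n$ simultaneous evaluations. For $n\ge27$, the same construction determines the complexity under Gaussian noise in the values or in the gradients.

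The constants $c$ and $T_0$ obtained here are far from sharp, and the theorem says nothing about typical instances. The best leading constant remains to be determined, as does the smallest dimension in which the bounds for noisy oracles hold.
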